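# Bow Graphs, Entropy, and Route Guidance without Intermediate Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bow graph of Köhler, Langkau, and Skutella is a tractable relaxation of one stylized model of flow-dependent transit times. We show that it also governs the standard models of road traffic when nobody intervenes inside the network. Consider an initially empty network without spillback between arcs, in which each arc follows the kinematic wave, point queue, exit function, load-dependent, or linear delay model. If the routes of any number of commodities are fed at constant rates $y$, then the amount of flow in the network never exceeds the bow graph cost of the static flow $ey$, where $e=2.718\ldots$ The proof rests on an entropy inequality that all five models satisfy with the same constant.

We derive guarantees for route guidance that do not depend on the size of the network. An amount of $s$-$t$-flow that the bow graph delivers by time $T$ actually arrives by time $eT/(e-1)$, although further flow may then still be under way. For polynomial transit time functions and three of the models, we approximate the minimum total travel time within a finite horizon, for arbitrarily many origins and destinations. The ratio depends only on the degree if demand rates are constant and flow may wait at its origin. It is $1+\epsilon$ if demand rates start from zero, vary smoothly, and trips are sufficiently short.

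*Subject classifications:* Transportation: dynamic traffic assignment. Networks/graphs: multicommodity flows.

*Area of review:* Optimization

## 1 Introduction

A route guidance system can tell drivers which way to go, and perhaps when to leave. It cannot park them at intersections or choose their speed. Once they are on the road, their transit times result from their interaction with all other drivers. The basic question is therefore whether a plan computed in a tractable model remains good when the traffic is left to itself. We give a positive answer for the common arc models of dynamic traffic assignment, as long as congestion does not spill back from one arc into another.

*Flows with controlled transit times.* Köhler, Langkau, and Skutella [16] study arcs whose transit time is a function of the current inflow rate. They relax this model to a network with fixed transit times, the *bow graph*, whose time expansion is the *fan graph*. From it they obtain a $(2+\epsilon)$-approximation for quickest $s$-$t$-flows. Hall, Langkau, and Skutella [14] give an approximation scheme, also for several commodities. Both algorithms store flow at intermediate nodes. The algorithm of Köhler and Skutella [17] for load-dependent transit times likewise lets flow travel more slowly than the load requires. It is suggested in [16] that the fan graph is useful for real traffic and for several commodities, but the guarantees there concern one commodity in the inflow-dependent model.

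The literature on system optimal dynamic traffic assignment, which begins with Merchant and Nemhauser [20], meets the same obstacle. With several destinations, the first-in-first-out (FIFO) property makes the problem non-convex [7]. Convex formulations are realized by means of ramp metering and variable speed limits; see Como, Lovisari, and Savla [9] and, for several commodities, Sipione, Como, and Nilsson [24]. For kinematic wave networks without such controls, Bressan and Han [6] prove that an optimum exists. We are not aware of an approximation guarantee for the multicommodity problem in that setting.

*Uncontrolled traffic.* Without control, it is not even clear that congestion stays bounded. A route that is delayed behind a second one is compressed into a burst, which then delays a third. Andrews [1] shows that FIFO networks with fixed routes can be unstable at arbitrarily small load when the sources vary their rates. For constant rates, Bramson [5] proves stability below capacity in fluid networks of FIFO queues that serve all routes alike and have no transit times. Sipione and Como [23] prove local stability for a multicommodity cell model with spillback.

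*One inequality for five models.* Let $\tau_a(x)$ be the transit time of arc $a$ in a steady state of rate $x$. In the bow graph, a static flow $y$ has cost
$$B(y)=\sum_a\int_0^{y_a}\tau_a(x)\,dx .$$
Feed the routes of an empty network at the constant rates $y$, and let $N(T)$ be the amount of flow in the network at time $T$. Our main result (Theorem 1) implies
$$N(T)\,\ln s\;\le\; B(sy)\qquad\text{for all } T\ge 0\text{ and } s>1 .$$
This holds for every network, with or without cycles, and for every combination of the five models named in the abstract. In particular, uncontrolled traffic is stable whenever the static flow stays strictly below the capacities. For quartic transit time functions, the usual choice in practice, congestion never exceeds $3.72$ times its static prediction. The case $s=e$ is a bicriteria bound in the spirit of Roughgarden and Tardos [22], with transient dynamics in the place of selfishness.

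*Consequences for route guidance.* We obtain three guarantees. None of them uses storage at intermediate nodes or speed control.

- What the bow graph delivers from $s$ to $t$ by time $T$ arrives by time $eT/(e-1)$ in all five models. For the total value of a multicommodity flow the factor is $3.15$ (Theorem 2). We count arrivals and do not require the network to be empty at the end.
- For constant demand rates and any finite horizon, one static flow computation approximates the minimum total travel time within a constant, if flow may be kept at its origin. The ratio is below $5.9$ for affine and below $7.6$ for quartic transit time functions (Theorem 3).
- For smoothly varying demand rates that start from zero, route choice alone achieves ratio $1+\epsilon$ once trips are short compared with the horizon. How short they must be does not depend on the network or on the number of commodities (Theorem 4).

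The last two results assume polynomial transit time functions with positive free-flow times. They cover kinematic wave arcs, load-dependent arcs, and exit function arcs with mixing. The optimum they refer to may hold, slow down, and reorder flow at will.

*Origin of the techniques.* The idea of letting the quantity $\int f\ln f$ telescope along routes, and of handling the mixture of routes by convexity, is Bramson's [5]. It is related to the product form of Kelly's networks [15]. What is new is the inequality for a single arc, its validity in all five models, and the fact that its constant is the bow graph cost. This turns a stability argument into an approximation bound. Lemma 1 starts from a comparison with constant states that is standard for conservation laws [11, 18]. Section 6 follows the pattern of the relative entropy method [26]. For single-commodity equilibria in point queue networks, a related potential is used in [8], and the constant $e/(e-1)$ appears in [4, 10].

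Section 2 describes the models, and Section 3 proves the entropy inequality. Sections 4, 5, and 6 contain the three applications. We close with open questions in Section 7.

## 2 Preliminaries

*Basic definitions and notation.* We are given a directed graph $G=(V,E)$. Each commodity $k$ has a set $\mathcal P_k$ of *routes*, which are simple paths from its origin to its destination. The disjoint union of these sets is $\mathcal P$. A *static flow* is a non-negative vector $y=(y_P)_{P\in\mathcal P}$. We write $y_a:=\sum_{P\ni a}y_P$ and $|y|:=\sum_P y_P$.

Each arc $a$ has a non-decreasing transit time function $\tau_a:[0,\infty)\to[0,\infty]$, which is infinite above the capacity if there is one. We set
$$c_a(x):=x\,\tau_a(x),\qquad B_a(x):=\int_0^x\tau_a ,\qquad \tau_P(y):=\sum_{a\in P}\tau_a(y_a),$$
as well as $c(y):=\sum_a c_a(y_a)$ and $B(y):=\sum_aB_a(y_a)$. Thus $c(y)$ is the amount of flow in the network predicted by the static model.

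We say that $\tau$ has *degree* $p\ge1$ if it is a polynomial of degree at most $p$ with non-negative coefficients. In this case $\tau(\lambda x)\le\lambda^p\tau(x)$ for $\lambda\ge1$. Moreover, $x\tau'(x)\le p\,\tau(x)$ and $x^2\tau''(x)\le p^2\tau(x)$.

For $r\ge0$ and $x>0$ let
$$H(r,x):=r\ln(r/x)-r+x ,$$
with $0\ln0=0$. This function is non-negative, jointly convex, and positively homogeneous.

*The bow graph.* Suppose that $\tau_a$ is a left-continuous step function with breakpoints $x_1<x_2<\cdots$. The bow graph [16] replaces $a$ by a gadget with fixed transit times. In this gadget, flow of rate at most $x_i$ can travel with transit time $\tau_a(x_i)$ or less. If transit times are read as costs, a cheapest static flow of value $x$ through the gadget uses the fastest options first and costs $B_a(x)$. We therefore call $B$ the *bow graph cost*, also for general $\tau_a$. It is convex and coincides with the potential of Beckmann, McGuire, and Winsten [2].

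*Arc models.* An arc is empty at time $0$. An arc model maps an inflow rate $f$ to an outflow rate $g$ such that the *load* $\ell(\theta):=\int_0^\theta(f-g)$ is non-negative. All rates are non-negative, measurable, and bounded on bounded intervals. We drop the index $a$ and consider the following models.

1. *Kinematic waves* [19, 21]. The rate $v(\xi,\theta)$ at position $\xi\in[0,1]$ is the entropy solution of $\partial_\xi v+\partial_\theta c(v)=0$ with $v(0,\cdot)=f$, and $g=v(1,\cdot)$. The density is $c(v)$, and $c$ is assumed to be continuous. If there is a capacity $u$, then $c$ is finite and continuous on $[0,u]$, and the inflow first passes a queue that is served at rate $u$. This queue is part of the arc, as in [6].
2. *Point queues* [25]. This is the previous model with $\tau$ constant on $[0,u]$.
3. *Exit functions* [20]. Here $g=h(\ell)$. The function $h$ is continuous and non-decreasing, with $h(0)=0$ and $h(c(x))=x$ whenever $c(x)<\infty$.
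4. *Load-dependent transit times* [17]. Here $\tau$ is finite and continuous with $\tau(0)>0$, and $h:=c^{-1}$. The arc has length one, and all flow on it moves at speed $1/\tau(h(\ell(\theta)))$.
5. *Linear delays* [13]. Flow entering at time $\theta$ leaves at time $\theta+\alpha+\beta\ell(\theta)$, where $\alpha,\beta>0$. The steady-state transit time is $\tau(x)=\alpha/(1-\beta x)$ for $x<1/\beta$, and infinite otherwise.

*Loadings.* Given route inflow rates $y_P(\theta)$, a *loading* consists of inflow and outflow rates $f_{P,a}$ and $g_{P,a}$ for all $a\in P$, with loads $\ell_{P,a}$, that satisfy three conditions.

First, nothing is stored at nodes. That is, $f_{P,a}=y_P$ on the first arc of $P$, and $f_{P,b}=g_{P,a}$ if $b$ follows $a$ on $P$. Second, on each arc the sums over all routes obey the model of that arc.

Third, an arc does not distinguish between routes. Formally, for each $T$ there is a Markov kernel from entry times in $[0,T]$ to $[0,T]\cup\{*\}$, the same for all $P$. It maps the measure $f_{P,a}\,d\theta$ to $g_{P,a}\,d\theta$ plus the mass $\ell_{P,a}(T)$ at $*$. FIFO is the case of a deterministic kernel, and we use it in models 1, 2, 4, and 5. For exit functions we also allow *mixing*, that is, $g_{P,a}=g_a\,\ell_{P,a}/\ell_a$.

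Our results hold for every loading, so uniqueness plays no role. For the construction of loadings see, e.g., [6, 13]. Routes that receive no flow are discarded. We denote by $g_P$ the outflow rate of $P$ on its last arc, and we set
$$N_P(\theta):=\int_0^\theta(y_P-g_P)=\sum_{a\in P}\ell_{P,a}(\theta),\qquad N:=\sum_PN_P .$$

## 3 An Entropy Inequality for the Bow Graph

### 3.1 A Single Arc

Fix $T$ and write $I(f):=\int_0^Tf\ln f\,d\theta$. For a given amount of flow, $I$ is large if the flow is concentrated in bursts. We call an arc *dissipative* if, for every inflow, every $T$, and every $z>0$,
$$I(g)-I(f)+\ell(T)\ln(ez)\;\le\;B(z). \tag{1}$$

We show that all five models have this property. The first three are covered by one argument. An arc is called *monotone* if

(a) $f\le\tilde f$ implies $g\le\tilde g$ and $\ell\le\tilde\ell$, and

(b) the constant inflow $x$ produces $g\le x$ and $\ell\le c(x)$.

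**Observation 1.** *Kinematic wave, point queue, and exit function arcs are monotone.*

*Proof.* For a scalar conservation law in one space dimension with continuous flux, bounded entropy solutions with ordered data are ordered [3, 18]. We apply this with $\xi$ as the evolution variable. Constants are solutions, the load equals $\int_0^1c(v)\,d\xi$, and $c$ is non-decreasing. This gives (a) and (b) in the absence of a queue.

A queue has length $\max_{t\le\theta}\int_t^\theta(f-u)$. Its outflow is $u$ when this length is positive, and $\min\{f,u\}$ otherwise. Both quantities are non-decreasing in $f$, and the queue stays empty if $f\le u$. Hence (a) and (b) persist.

For exit functions, $\ell-\tilde\ell$ cannot increase while it is positive, which gives (a). Under constant inflow $x$, the load decreases while $h(\ell)>x$ and does not increase while $\ell>c(x)$. This gives (b). □

**Lemma 1.** *Every monotone arc is dissipative.*

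*Proof.* Fix $x>0$. Let $g^x,\ell^x$ be the response to the constant inflow $x$, and let $\hat g,\hat\ell$ be the response to $\max\{f,x\}$. By (a) and (b),
$$(g-x)^+\le\hat g-g^x\qquad\text{and}\qquad(\ell-c(x))^+\le\hat\ell-\ell^x .$$
The two inflows differ by $(f-x)^+$, so conservation of flow yields
$$\int_0^T(g-x)^+ +\big(\ell(T)-c(x)\big)^+\;\le\;\int_0^T(f-x)^+ .$$
For $x\ge z$ we drop the second term. For $x<z$ we bound it from below by $\int_0^T(f-g)-c(x)$. With $k_x(r):=(r-x)^+-r\,\mathbf 1_{x<z}$, we obtain in both cases
$$\int_0^Tk_x(g)\;\le\;\int_0^Tk_x(f)+c(x)\,\mathbf 1_{x<z}.$$
Now divide by $x$ and integrate over $x>0$. For bounded $r$, the function $k_x(r)/x$ is bounded and has bounded support, so the integrals may be exchanged. Direct computation gives
$$\int_0^\infty k_x(r)\,\frac{dx}{x}=r\ln r-r\ln(ez)\qquad\text{and}\qquad\int_0^z c(x)\,\frac{dx}{x}=B(z).$$
This is (1). □

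The two remaining models are treated directly.

**Lemma 2.** *Every load-dependent arc is dissipative.*

*Proof.* Let $\hat\tau(m):=\tau(h(m))$, which equals $m/h(m)$ for $m>0$. Flow entering at time $\theta$ is placed on the arc with density $f(\theta)\hat\tau(\ell(\theta))$. Since all flow moves at a common speed, it keeps this density. When it leaves at time $t$, the density equals $g(t)\hat\tau(\ell(t))$.

Let $\rho$ be the density profile at time $T$. We integrate the logarithm of the density over all flow that has entered:
$$\int_0^Tf\ln\big(f\hat\tau(\ell)\big)=\int_0^Tg\ln\big(g\hat\tau(\ell)\big)+\int_0^1\rho\ln\rho\,d\xi .$$
Put $L:=\ell(T)$. By Jensen's inequality, the last term is at least $L\ln L$. Since $f-g=\ell'$, we get
$$I(g)-I(f)\le\int_0^L\ln\hat\tau(m)\,dm-L\ln L=-L-\int_0^L\ln h(m)\,dm .$$
Hence the left hand side of (1) is at most
$$\int_0^L\ln\frac{z}{h(m)}\,dm\;\le\;\int_0^{c(z)}\!\!\int_{h(m)}^z\frac{dx}{x}\,dm\;=\;\int_0^z c(x)\,\frac{dx}{x}\;=\;B(z).\qquad\square$$

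**Lemma 3.** *Every linear delay arc is dissipative.*

*Proof.* Inequality (1) is invariant under a change of the unit of flow, so let $\beta=1$. We may assume $z<1$, and then $B(z)=-\alpha\ln(1-z)$. The exit time $t(\theta)=\theta+\alpha+\ell(\theta)$ satisfies $t'=1+f-g$.

We have $g=0$ on $[0,\alpha]$. If $g$ stays below a constant smaller than one on $[0,j\alpha]$, then $t'$ is positive and bounded away from zero there. The outflow on $[\alpha,(j+1)\alpha]$ is then given by $g(t(\theta))=f(\theta)/t'(\theta)$ and again stays below such a constant. By induction, for almost all $\theta$,
$$g(t(\theta))\,t'(\theta)=f(\theta),\qquad\big(1-g(t(\theta))\big)\,t'(\theta)=1-g(\theta).$$
With $\phi(r):=r\ln r+(1-r)\ln(1-r)$, these identities give
$$\phi\big(g\circ t\big)\,t'=f\ln f+(1-g)\ln(1-g)-t'\ln t' .$$
We integrate over $[0,T]$, using $\phi(g)=0$ on $[0,\alpha]$ and $t'\ln t'\ge t'-1=f-g$. This yields
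$$I(g)+\int_T^{t(T)}\phi(g)\;\le\;I(f)-\ell(T).$$
On $[T,t(T)]$, the function $g$ has integral $\ell(T)$ and $1-g$ has integral $\alpha$. Gibbs' inequality $\phi(r)\ge r\ln z+(1-r)\ln(1-z)$ therefore bounds the integral on the left from below by $\ell(T)\ln z-B(z)$. This proves (1). □

### 3.2 The Network

We first pass from the total flow on an arc to the individual routes.

**Lemma 4.** *Let $a$ be a dissipative arc in a loading. Let $z_P>0$ for $P\ni a$, and let $z:=\sum_Pz_P$. Then*
$$\sum_{P\ni a}\Big(I(g_{P,a})-I(f_{P,a})+\ell_{P,a}(T)\ln(ez_P)\Big)\le B_a(z).$$

*Proof.* We omit $a$ and $T$. The kernel is the same for all routes. Hence the share of $P$ at the exit, which is $g_P/g$ on $[0,T]$ and $\ell_P/\ell$ at $*$, is a conditional expectation of its share $f_P/f$ at the entry. Jensen's inequality for $r\ln r$ gives
$$\int_0^Tg_P\ln\frac{g_P}{g}+\ell_P\ln\frac{\ell_P}{\ell}\;\le\;\int_0^Tf_P\ln\frac{f_P}{f}.$$
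Sum over $P$, use Gibbs' inequality $\sum_P\ell_P\ln(\ell_P/\ell)\ge\sum_P\ell_P\ln(z_P/z)$, and add (1). □

We call a route inflow *smooth* if it is positive and continuously differentiable on $[0,T]$, or $\theta$ times such a function.

**Lemma 5.** *Consider a loading of dissipative arcs with smooth route inflows. For arbitrary numbers $z_{P,a}>0$ with sums $z_a:=\sum_{P\ni a}z_{P,a}$,*
$$\sum_a\Big(\sum_{P\ni a}\ell_{P,a}(T)\ln\frac{z_{P,a}}{y_P(T)}-B_a(z_a)\Big)+\sum_P\int_0^TH(g_P,y_P)\;\le\;-\sum_P\int_0^TN_P\,\frac{y_P'}{y_P}. \tag{2}$$

*Proof.* Sum Lemma 4 over all arcs. Nothing is stored at nodes, so the terms $I(\cdot)$ telescope along each route to $I(g_P)-I(y_P)$. Since $N_P'=y_P-g_P$, we have
$$g_P\ln g_P-y_P\ln y_P=H(g_P,y_P)-\big(N_P\ln(ey_P)\big)'+N_P\,\frac{y'_P}{y_P}.$$
Integrate this over $[0,T]$. There is no boundary term at $0$, because $N_P(\theta)=O(\theta)$. Substituting $N_P(T)=\sum_{a\in P}\ell_{P,a}(T)$ gives (2). □

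This leads to our main result.

**Theorem 1.** *Consider an initially empty network of dissipative arcs, for instance any combination of models 1–5. Feed its routes at constant rates $y$. Then every loading satisfies, for all $T\ge0$ and $s>0$,*
$$N(T)\ln s+\sum_P\int_0^TH\big(g_P(\theta),y_P\big)\,d\theta\;\le\;B(sy). \tag{3}$$
*In particular, $N(T)\le B(ey)$ at all times. Moreover, $N$ is bounded if $B(sy)<\infty$ for some $s>1$.*

*Proof.* The five models are dissipative by Observation 1 and Lemmas 1–3. Choose $z_{P,a}=sy_P$ in Lemma 5. □

**Corollary 1.** *If, in addition, all transit time functions have degree $p$, then $N(T)\le\gamma_p\,c(y)$ for all $T$, where*
$$\gamma_p:=\frac{p\,(p+1)^{1/p}}{\ln(p+1)} .$$
*We have $\gamma_1<2.89$ and $\gamma_4<3.72$.*

*Proof.* Let $s:=(p+1)^{1/p}$. A monomial of degree $j$ contributes $s^{j+1}/(j+1)$ times as much to $B(sy)$ as to $c(y)$. This factor is log-convex in $j$ and equals $s$ for $j=0$ and $j=p$. Hence $B(sy)\le s\,c(y)$, and $s/\ln s=\gamma_p$. □

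The bound $B(ey)$ survives any smooth increase of the rates. Only decreases have a price.

**Corollary 2.** *Consider a loading of dissipative arcs with smooth route inflows. Suppose that $y_P'\ge-\lambda y_P$ for all $P$, where $\lambda(\theta)\ge0$ is continuous. Then*
$$N(T)\le\exp\Big(\int_0^T\lambda\Big)\,\sup_{\theta\le T}B\big(ey(\theta)\big).$$

*Proof.* Lemma 5 at time $\theta$, with $z_{P,a}=ey_P(\theta)$, gives $N(\theta)\le B(ey(\theta))+\int_0^\theta\lambda N$. Apply Gronwall's inequality. □

## 4 Realizing Quickest Flows of the Bow Graph

For step functions, the algorithm of [16] starts by computing, in strongly polynomial time, the least horizon $\overline T$ within which the bow graph can send $D>0$ units from a source to a sink. It also finds a static flow $y$ with
$$\overline T\,|y|-B(y)\ge D. \tag{4}$$
The algorithm then forces the flow to keep fixed transit times by storing it at nodes. We instead feed $y$ into the network and do nothing else. Let $A(T):=T|y|-N(T)$ be the amount that has arrived by time $T$.

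**Observation 2.** *In the setting of Theorem 1,*
$$A(T)\,\ln\frac{e\,T|y|}{A(T)}\;\ge\;T|y|-B(y).$$

*Proof.* Set $s=1$ in (3). Convexity and homogeneity of $H$ give $H(A(T),T|y|)\le B(y)$, which is the claim. □

The right hand side is the Ford–Fulkerson objective in the bow graph.

**Theorem 2.** *Consider an initially empty network of dissipative arcs.*

*(i) If a static flow $y$ satisfies (4) and is fed at constant rates, then at least $D$ units arrive by time $\frac{e}{e-1}\overline T$.*

*(ii) Let the transit time functions be step functions, and let all simple origin-destination paths be routes. Suppose that a multicommodity flow over time in the bow graph satisfies demands $D_k$ of total $D$ within time $\overline T$. Then there are constant route inflows under which a total of at least $D$ arrives by time $3.15\,\overline T$. For $0<\epsilon\le1$, there are also constant route inflows that send exactly the demands $D_k$ by time $e\overline T/\epsilon$ and deliver all but $\epsilon D$ by then.*

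*Proof.* Put $M:=T|y|$. The function $A\mapsto A\ln(eM/A)$ is strictly increasing on $[0,M]$. By Observation 2, we therefore have $A(T)\ge D$ as soon as $M\ge D$ and
$$M-B(y)\;\ge\;D+D\ln(M/D). \tag{5}$$

(i) For $T=\frac e{e-1}\overline T$, inequality (4) gives $M-B(y)\ge D+M/e$. Since $\ln r\le r/e$, condition (5) holds.

(ii) We average the given flow over time, as in [12]. This gives a feasible static flow in the bow graph with values $D_k/\overline T$. Its cost is at most $D$, because each unit spends at most $\overline T$ on arcs. After projecting to $G$ and deleting cycles, we have a static flow $y$ with the same values and $B(y)\le D$.

For $T=\alpha\overline T$ with $\alpha\ge1$, condition (5) follows from $\alpha-\ln\alpha\ge2$, which holds for $\alpha=3.15$. For the last claim, feed $\epsilon y/e$. Theorem 1 and convexity give $N\le B(\epsilon y)\le\epsilon D$. □

*Lower bounds.* The factor in (i) is best possible for monotone arcs. Let $\tau(x)=(1-1/x)^+$, and let the arc pass flow up to rate one at once and delay the excess by one time unit:
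$$g(\theta)=\min\{f(\theta),1\}+\big(f(\theta-1)-1\big)^+ .$$
This arc is monotone, and $B(x)=x-1-\ln x$ for $x\ge1$. Thus (4) holds with $y=e$, $\overline T=1-1/e$, and $D=1$. However, no inflow delivers one unit before time $1$. On the same arc, (3) holds with equality for $s=1$, $T\ge1$, and every $y\ge1$.

*The inflow-dependent model.* Curiously, Theorem 1 fails in the model for which the bow graph was designed, where flow entering at time $\theta$ leaves at time $\theta+\tau(f(\theta))$. Let arcs $a$ and $b$ have transit time $1$ up to rate $1$, and transit time $2$ above. Route $P$ uses $a$ and then $b$, and route $Q$ uses $b$ and then $a$, with connecting arcs of transit time zero. Each route ends with a private arc of transit time $0$ up to rate $3/2$, and of some large transit time $M$ above.

Feed both routes at rate $1$. In consecutive unit intervals, the inflow rates of $a$ and $b$ are $1,2,1,3,1,3,\dots$ Indeed, fresh flow that enters in an odd interval leaves together with the fresh flow of the next interval. Apart from its first unit, each route therefore reaches its last arc at rate $2$. Hence $N(M)\ge2M-2$, whereas $B(3y/2)=10$. The storage used in [16] suppresses this kind of oscillation.

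## 5 An Approximation for Total Travel Time

We now turn to system optimal traffic assignment. Commodity $k$ is released at rate $d_k(\theta)$ during $[0,T]$. Let $N(\theta)$ count all flow that has been released and not yet delivered, including flow that waits at its origin. The objective is the total travel time within the horizon,
$$J:=\int_0^TN(\theta)\,d\theta .$$

In this section and the next we make the following assumption.

**Assumption A.** *All $\tau_a$ have degree $p$ and satisfy $\tau_a(0)>0$. Each arc is a kinematic wave arc, a load-dependent arc, or an exit function arc with mixing.*

In these models, density determines speed. More precisely, every loading has *local rates* $v_{P,a}(\xi,\theta)\ge0$, with sums $v_a:=\sum_Pv_{P,a}$ and means $\bar v_{P,a}:=\int_0^1v_{P,a}\,d\xi$, such that
$$\ell_{P,a}=\int_0^1v_{P,a}\,\tau_a(v_a)\,d\xi\quad\text{for almost all }\theta, \tag{6}$$
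$$0\;\le\;\int_0^\theta\big(y_P-\bar v_{P,a}\big)\;\le\;N_P(\theta). \tag{7}$$

For kinematic waves, $v_{P,a}$ is the rate of $P$ at position $\xi$. By FIFO, $P$ has the same share of the density as of the rate, which gives (6). In the other two models we take $v_{P,a}:=\ell_{P,a}/\tau_a(h_a(\ell_a))$, independently of $\xi$. This is the outflow rate of $P$ for exit functions, and the distance covered by $P$ per unit time for load-dependent arcs. In all cases $\int_0^\theta\bar v_{P,a}$ lies between the cumulative outflow and the cumulative inflow of $P$ on $a$, which gives (7).

Write $\bar v_a:=\sum_P\bar v_{P,a}$. Since $c_a$ is convex, (6) implies
$$N(\theta)\;\ge\;\sum_ac_a\big(\bar v_a(\theta)\big)\quad\text{for almost all }\theta. \tag{8}$$

*The benchmark.* A *managed flow* is any system of non-negative functions $y_P$, $N_P$, and $\bar v_{P,a}$ that satisfies (7) and (8), together with $\sum_{P\in\mathcal P_k}y_P=d_k$ and $N_P(\theta)\le\int_0^\theta y_P$. Let OPT be the infimum of $J$ over all managed flows.

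These conditions only say that delivered flow has crossed its arcs and that a given rate of progress needs a certain load. They remain true if flow is held at origins or intermediate nodes, slowed down, or reordered. Hence OPT is a lower bound for every such form of traffic control.

Now let the demand rates be constant, with total $|d|$. Define
$$m(\theta):=\min\Big\{\theta\,\big(|d|-|y|\big)+c(y)\;:\;y\ge0,\ \sum_{P\in\mathcal P_k}y_P\le d_k\text{ for all }k\Big\}. \tag{9}$$
This is a static convex cost multicommodity flow problem.

**Lemma 6.** $\mathrm{OPT}\ge\frac1T\int_0^T\theta\,m(\theta)\,d\theta$.

*Proof.* Fix a managed flow and let $J(\theta):=\int_0^\theta N$. The static flow
$$z_P:=\frac1\theta\Big(\int_0^\theta y_P-N_P(\theta)\Big)$$
is feasible in (9), and $\theta(|d|-|z|)=N(\theta)$. By (7), $z_a$ is at most the mean of $\bar v_a$ over $[0,\theta]$. Jensen's inequality and (8) give $c(z)\le J(\theta)/\theta$. Therefore $(\theta J)'=\theta N+J\ge\theta\,m(\theta)$. Integrate over $[0,T]$. □

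**Theorem 3.** *Suppose that Assumption A holds and that the demand rates are constant. Let $y$ be optimal in (9) for $\theta_0:=T/(2\gamma_p)$. Feed the routes at the rates $y$, and let the remaining demand wait at its origin. Then, for every horizon $T$,*
$$J\le2.03\,\gamma_p\,\mathrm{OPT}.$$

*Proof.* By Corollary 1,
$$J\le\tfrac12T^2\big(|d|-|y|\big)+T\gamma_p\,c(y)=\gamma_pT\,m(\theta_0).$$
It is immediate from (9) that $m(\theta)\ge\min\{1,\theta/\theta_0\}\,m(\theta_0)$. Lemma 6 thus gives
$$\mathrm{OPT}\ge\Big(\frac T2-\frac{\theta_0^2}{6T}\Big)m(\theta_0)=\frac T2\Big(1-\frac1{12\gamma_p^2}\Big)m(\theta_0).$$
Since $\gamma_p$ has the form $s/\ln s$, it is at least $e$. The claim follows. □

## 6 An Improved Result for Short Trips

In this section every commodity has its own demand profile, which may rise and fall. We choose the unit of time so that $T=1$. A function on $[0,1]$ is called *$K$-regular* if it has the form $\theta\,e^{\psi(\theta)}$, where $\psi$ is twice continuously differentiable and $|\psi'|,|\psi''|\le K$. The factor $\theta$ lets traffic build up from the empty network.

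Let $S(\theta)$ be the minimum of $c(y)$ over all static flows with commodity values $d_k(\theta)$. A minimizer is a *static optimum* for time $\theta$.

**Theorem 4.** *For all $p$, $K$, and $\epsilon>0$ there is $\delta>0$ with the following property. Suppose that Assumption A holds and that all demand rates are $K$-regular. Suppose also that every route used by a static optimum, for any $\theta\in(0,1]$, has transit time at most $\delta$ in that optimum. Then the demand can be split among the routes, without any waiting, so that every loading satisfies*
$$J\le(1+\epsilon)\,\mathrm{OPT}.$$
*The split is obtained from a number of static optima that depends only on $p$, $K$, and $\epsilon$.*

Below, $C$ denotes constants that depend only on $p$ and $K$ and may change from line to line. The idea is to keep the terms of (2) that measure the distance between the actual traffic and the static flow. We first show that this distance controls the error of a linearization.

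**Lemma 7.** *Let $\tau$ have degree $p$. Let $y_P>0$ and $v_P\ge0$ be finitely many numbers with sums $y$ and $v$, and let $|w_P|\le1$. Set*
$$\eta:=\tau(v)\sum_PH(v_P,y_P)+\int_y^v\big(\tau(v)-\tau(x)\big)\,dx,$$
$$r:=\big(\tau(v)-\tau(y)\big)\sum_Pw_P(v_P-y_P)+\big(\tau(v)-\tau(y)-\tau'(y)(v-y)\big)\sum_Pw_Py_P .$$
*Then $|r|\le C\eta$. Moreover, for every index set $\mathcal Q$,*
$$\tau(y)\sum_{P\in\mathcal Q}v_P\le C\,\tau(y)\sum_{P\in\mathcal Q}y_P+C\eta .$$

*Proof.* Both summands of $\eta$ are non-negative, and all expressions are linear in $\tau$. It therefore suffices to treat $\tau(x)=x^j$, and by homogeneity we may assume $y=1$. We use the elementary bounds
$$H(v_P,y_P)\ge v_P-(e-1)y_P,\qquad H(v_P,y_P)\ge\big(\sqrt{v_P}-\sqrt{y_P}\big)^2 .$$
For $j=0$ we have $r=0$, and the first bound gives the second claim. Let $j\ge1$.

If $1/2\le v\le2$, then $\sum_PH(v_P,y_P)\le2^p\eta$, and the second claim follows in the same way. With $\Delta:=\sum_P|v_P-y_P|\ge|v-1|$, we have $|r|\le C\Delta^2$. The second bound and the Cauchy–Schwarz inequality give $\Delta^2\le6\sum_PH(v_P,y_P)$.

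For all other $v$, we have $\eta\ge\int_1^v(v^j-x^j)\,dx\ge(1+v^{j+1})/C$. Both $|r|$ and $v$ are at most $C(1+v^{j+1})$. □

The next lemma says that the static model predicts the total travel time of slowly varying route inflows.

**Lemma 8.** *Suppose that Assumption A holds and that all route inflows are $K$-regular. Let $0<\sigma\le1/2$ and $\bar c:=c(y(1))$. Call $P$ long if $\tau_P(y(1))>\sigma$, and short otherwise. If*
$$\sum_{P\text{ long}}y_P(1)\,\tau_P(y(1))\le\sigma\bar c, \tag{10}$$
*then every loading satisfies*
$$J\le\big(1+C\sigma\ln(1/\sigma)\big)\int_0^1c(y(\theta))\,d\theta .$$

*Proof.* Write $y_P=\theta e^{\psi_P}$ and $N_P^*:=y_P\,\tau_P(y)$, so that $\sum_PN_P^*=c(y)$. Each $y_P(\theta)$ is within a factor $e^K$ of $\theta y_P(1)$. Together with Corollary 2, this gives
$$c(y(\theta))+N(\theta)\le C\theta\bar c,\qquad\sum_{P\text{ long}}N^*_P(\theta)\le C\sigma\theta\bar c,\qquad\bar c\le C\int_0^1c(y). \tag{11}$$
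It also gives $\tau_P(y(\theta))\le C\sigma$ for short $P$.

*The distance to the static flow.* Let $\eta_a(\xi,\theta)$ be the quantity $\eta$ of Lemma 7 for $\tau_a$ and the numbers $v_{P,a}(\xi,\theta)$ and $y_P(\theta)$, $P\ni a$. Equivalently,
$$\eta_a=\tau_a(v_a)\sum_{P\ni a}v_{P,a}\ln\frac{v_{P,a}}{y_P}-B_a(v_a)+B_a(y_a).$$
The function $\Phi(\theta):=\sum_a\int_0^1\eta_a\,d\xi$ is integrable on $[\sigma,1]$. We claim that, for almost all $\theta$,
$$\Phi(\theta)\;\le\;-\int_0^\theta\sum_P\big(N_P-N_P^*\big)\frac{y_P'}{y_P}. \tag{12}$$

To see this, cut each kinematic wave arc into $2^i$ equal segments. Each segment is a kinematic wave arc with transit time function $2^{-i}\tau_a$, so Lemma 5 applies to the subdivided network. On each segment, and on each arc of the other two types, choose $z_{P,a}$ as the mean of $v_{P,a}(\cdot,\theta)$ plus a constant $\iota>0$. Express the loads by (6), and let first $i\to\infty$ and then $\iota\to0$. The local rates are bounded, so dominated convergence applies. The first sum in (2) tends to $\Phi(\theta)-B(y(\theta))$. Finally, $B(y(\theta))=\int_0^\theta\sum_PN_P^*\,y_P'/y_P$ by the chain rule. This proves (12).

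*Linearization.* For weights $w_P(\theta)$, set
$$\kappa_{P,a}:=w_P\,\tau_a(y_a)+\tau_a'(y_a)\sum_{Q\ni a}w_Qy_Q .$$
By (6),
$$\sum_Pw_P(N_P-N_P^*)=\sum_P\sum_{a\in P}\kappa_{P,a}\big(\bar v_{P,a}-y_P\big)+R. \tag{13}$$
Here $R$ is the quantity $r$ of Lemma 7, integrated over $\xi$ and summed over the arcs. Let $L^{\rm short}$ and $L^{\rm long}$ be the parts of the double sum that belong to short and long routes. We use (13) for the three choices $w_P=1/\theta$, $w_P=\psi'_P$, and $w_P=1$.

In all three cases, $|w_P|\le C/\theta$ and $|w_P'|\le C/\theta^2$. Since $|y_P'|\le Cy_P/\theta$, it follows that
$$|\kappa_{P,a}|\le C\tau_a(y_a)/\theta\qquad\text{and}\qquad|\kappa_{P,a}'|\le C\tau_a(y_a)/\theta^2 .$$
By (7), the function $y_P-\bar v_{P,a}$ has a primitive with values in $[0,N_P]$. Integration by parts and (11) therefore give, for $\sigma\le\theta\le1$,
$$\Big|\int_\sigma^\theta L^{\rm short}\Big|\le C\sigma\Big(\frac{N(\sigma)}\sigma+\frac{N(\theta)}\theta+\int_\sigma^\theta\frac{N(t)}{t^2}\,dt\Big)\le C\sigma\ln(1/\sigma)\,\bar c .$$

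For the two bounded choices of $w$, we have $|\kappa_{P,a}|\le C\tau_a(y_a)$. Lemma 7 and (11) then give $|L^{\rm long}|+|R|\le C\sigma\bar c+C\Phi$. Hence, for $w_P=\psi_P'$ and for $w_P=1$,
$$\Big|\int_\sigma^\theta\sum_Pw_P(N_P-N_P^*)\Big|\le C\sigma\ln(1/\sigma)\,\bar c+C\int_\sigma^\theta\Phi . \tag{14}$$

For $w_P=1/\theta$ we use signs instead. Here the integrand of $R$ on arc $a$ is
$$\big(c_a(v_a)-c_a(y_a)-c_a'(y_a)(v_a-y_a)\big)/\theta\;\ge\;0 .$$
Moreover, $0\le\kappa_{P,a}=c_a'(y_a)/\theta\le(p+1)\tau_a(y_a)/\theta$. Dropping the non-negative terms $\kappa_{P,a}\bar v_{P,a}$ and using (11) gives $L^{\rm long}\ge-C\sigma\bar c$. Thus
$$\int_\sigma^\theta\frac1t\sum_P(N_P-N_P^*)\,dt\ge-C\sigma\ln(1/\sigma)\,\bar c . \tag{15}$$

*Conclusion.* We have $y_P'/y_P=1/\theta+\psi_P'$. By (11), the interval $[0,\sigma]$ contributes at most $C\sigma\bar c$ to the right hand side of (12). With (14) and (15), we obtain
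$$\Phi(\theta)\le C\sigma\ln(1/\sigma)\,\bar c+C\int_\sigma^\theta\Phi$$
for almost all $\theta\ge\sigma$. Gronwall's inequality gives $\Phi\le C\sigma\ln(1/\sigma)\,\bar c$ almost everywhere on $[\sigma,1]$. Now (14) with $w_P=1$ and $\theta=1$, together with (11), proves the lemma. □

We also need some simple properties of $S$. If all demands grow by a factor of at most $\lambda\ge1$, then $S$ grows by a factor of at most $\lambda^{p+1}$. If they are multiplied by $\lambda\le1$, then $S$ is multiplied by at most $\lambda$. For $K$-regular demands, $\ln S$ is therefore locally Lipschitz with derivative at most $C/\theta$ in absolute value, and
$$S(\theta)\le C\theta S(1),\qquad|S(\theta)-S(t)|\le C|\theta-t|\,S(1),\qquad S(1)\le C\int_0^1S. \tag{16}$$

**Lemma 9.** *Under the hypotheses of Theorem 4, with any $\delta<1$,*
$$\mathrm{OPT}\ge(1-C\sqrt\delta)\int_0^1S .$$

*Proof.* Fix a managed flow, put $W:=\sqrt\delta$, and let $0<\theta\le1-W$. Let $y^*$ be a static optimum for time $\theta$. Give arc $a$ the price $\pi_a:=c_a'(y_a^*)$, and let $\mu_k$ be the least price of a route in $\mathcal P_k$. By optimality, $y^*$ uses only cheapest routes. Hence
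$$\mu_k\le(p+1)\delta,\qquad\sum_k\mu_kd_k(\theta)=\sum_a\pi_ay^*_a\le(p+1)S(\theta).$$
By (8) and convexity, for almost all $t$,
$$N(t)\ge S(\theta)-\sum_k\mu_kd_k(\theta)+\sum_a\pi_a\bar v_a(t).$$

We integrate this over $[\theta,\theta+W]$. By (7), the integral of $\bar v_{P,a}$ is at least the positive part of $\int_\theta^{\theta+W}y_P-N_P(\theta+W)$. Also, $d_k(t)\ge(1-KW)d_k(\theta)$ on this interval. Therefore
$$\int_\theta^{\theta+W}N\;\ge\;W(1-CW)\,S(\theta)-(p+1)\,\delta\,N(\theta+W).$$
Integrating over $\theta$ and dividing by $W$ gives $(1+CW)J\ge(1-CW)\int_0^{1-W}S$. The claim follows from (16). □

*Proof (of Theorem 4).* Let $n\ge2$ be an integer to be fixed later. For $i=1,\dots,n$, let $y^i$ be a static optimum for time $t_i:=i/n$. Rescale it to the demand at time $\theta$ by setting
$$z^i_P(\theta):=y^i_P\,\frac{d_k(\theta)}{d_k(t_i)}\qquad\text{for }P\in\mathcal P_k .$$
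If $|\theta-t_i|\le1/n$, the scaling factors are at most $1+C/i$. Then (16) gives $c(z^i(\theta))\le S(\theta)+CS(1)/n$. For arbitrary $\theta$ we have $c(z^i(\theta))\le Cn^{p+1}S(1)$.

Take an infinitely differentiable partition of unity $\chi_1,\dots,\chi_n$ on $[0,1]$ such that $\chi_i(\theta)=0$ for $|\theta-t_i|>1/n$. Our route inflows are
$$y(\theta):=\sum_{i=1}^n\omega_i(\theta)\,z^i(\theta),\qquad\text{where }\ \omega_i:=\big(1-n^{-p-2}\big)\chi_i+n^{-p-3}.$$
The weights $\omega_i$ sum to one, so $y$ meets the demand. By convexity of $c$ and (16),
$$\int_0^1c(y)\le(1+C/n)\int_0^1S. \tag{17}$$
The weights are also bounded away from zero. Hence all non-zero $y_P$ are $K'$-regular. Here $K'$, like the constants $C'$ below, depends only on $p$, $K$, and $n$.

We now verify (10) for a given $\sigma$, provided that $\delta$ is small. Let $\bar y:=y(1)$. Then $y^i\le C'\bar y$ and $\bar y\le C'\sum_iy^i$. The long routes carry at most $\bar c/\sigma$ in $\bar y$. Let $u^i$ be the restriction of $y^i$ to the long routes. All routes used by $y^i$ take time at most $\delta$ in $y^i$, so
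$$c(u^i)\le\delta\,|u^i|\le C'\delta\,\bar c/\sigma .$$
For $0<\nu<1$, distinguishing whether or not $u^i_a\le\nu\bar y_a$ shows that
$$u^i_a\,\tau_a(\bar y_a)\le\nu\,c_a(\bar y_a)+\nu^{-p}c_a(u^i_a).$$
Summing over $a$ and $i$, we see that the left hand side of (10) is at most $C'(\nu+\nu^{-p}\delta/\sigma)\,\bar c$. This is at most $\sigma\bar c$ if first $\nu$ and then $\delta$ are chosen small enough.

Lemma 8, applied with $K'$, and (17) now yield
$$J\le\big(1+C'\sigma\ln(1/\sigma)\big)(1+C/n)\int_0^1S .$$
Compare this with Lemma 9, and choose $n$, $\sigma$, $\nu$, and $\delta$ in this order. All choices depend only on $p$, $K$, and $\epsilon$. □

## 7 Concluding Remarks

The five arc models considered here describe transient traffic in very different ways. Nevertheless, they satisfy the same inequality (1), and its right hand side depends only on the steady-state transit time function. For the guarantees of Sections 3 and 4, a planner therefore need not know which model is correct. It suffices to measure $\tau_a$ and to optimize in the bow graph. To add a further model, one only has to verify (1) on a single arc.

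Several questions remain open. First, our arcs never block one another. With spillback, the outflow of an arc is no longer determined by its own inflow, and the proof of Lemma 1 does not apply. Second, we bound the amount of flow that is late, but not the arrival time of the very last unit. We do not obtain a bound on the time needed to empty the network. Third, the threshold $\delta$ in Theorem 4 is uniform over all networks but very small, and it would be useful to have one that is polynomial in $\epsilon$. Finally, we do not know whether the factor $e$ in the bound $N\le B(ey)$ is best possible.

## References

1. M. Andrews. Instability of FIFO in the permanent sessions model at arbitrarily small network loads. *ACM Transactions on Algorithms*, 5(3), 2009.
2. M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
3. Ph. Bénilan and S. N. Kruzhkov. Conservation laws with continuous flux functions. *Nonlinear Differential Equations and Applications*, 3:395–419, 1996.
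4. U. Bhaskar, L. Fleischer, and E. Anshelevich. A Stackelberg strategy for routing flow over time. *Games and Economic Behavior*, 92:232–247, 2015.
5. M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems*, 22:5–45, 1996.
6. A. Bressan and K. Han. Existence of optima and equilibria for traffic flow on networks. *Networks and Heterogeneous Media*, 8:627–648, 2013.
7. M. Carey. Nonconvexity of the dynamic traffic assignment problem. *Transportation Research B*, 26:127–133, 1992.
8. R. Cominetti, J. Correa, and N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Operations Research*, 70:516–526, 2022.
9. G. Como, E. Lovisari, and K. Savla. Convexity and robustness of dynamic traffic assignment and freeway network control. *Transportation Research B*, 91:446–465, 2016.
10. J. Correa, A. Cristi, and T. Oosterwijk. On the price of anarchy for flows over time. *Mathematics of Operations Research*, 47:1394–1411, 2022.
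11. M. G. Crandall and A. Majda. Monotone difference approximations for scalar conservation laws. *Mathematics of Computation*, 34:1–21, 1980.
12. L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007.
13. T. L. Friesz, D. Bernstein, T. E. Smith, R. L. Tobin, and B. W. Wie. A variational inequality formulation of the dynamic network user equilibrium problem. *Operations Research*, 41:179–191, 1993.
14. A. Hall, K. Langkau, and M. Skutella. An FPTAS for quickest multicommodity flows with inflow-dependent transit times. *Algorithmica*, 47:299–321, 2007.
15. F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
16. E. Köhler, K. Langkau, and M. Skutella. Time-expanded graphs for flow-dependent transit times. In *Algorithms – ESA 2002*, volume 2461 of *Lecture Notes in Computer Science*, pages 599–611. Springer, 2002.
17. E. Köhler and M. Skutella. Flows over time with load-dependent transit times. *SIAM Journal on Optimization*, 15:1185–1202, 2005.
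18. S. N. Kruzhkov. First order quasilinear equations in several independent variables. *Mathematics of the USSR-Sbornik*, 10:217–243, 1970.
19. M. J. Lighthill and G. B. Whitham. On kinematic waves II. A theory of traffic flow on long crowded roads. *Proceedings of the Royal Society A*, 229:317–345, 1955.
20. D. K. Merchant and G. L. Nemhauser. A model and an algorithm for the dynamic traffic assignment problems. *Transportation Science*, 12:183–199, 1978.
21. P. I. Richards. Shock waves on the highway. *Operations Research*, 4:42–51, 1956.
22. T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49:236–259, 2002.
23. D. Sipione and G. Como. On the stability of dynamical multi-commodity flow networks. In *Proceedings of the 64th IEEE Conference on Decision and Control*, pages 224–229, 2025.
24. D. Sipione, G. Como, and G. Nilsson. A convex formulation of the multi-commodity dynamic traffic assignment. arXiv:2603.17981, 2026.
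25. W. S. Vickrey. Congestion theory and transport investment. *American Economic Review*, 59:251–260, 1969.
26. H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics*, 22:63–80, 1991.
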